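# Generative Collapse Postpones Discriminative Collapse in Recursive Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian mixture retrained on its own samples can degenerate while its classifier stays better than chance. We ask how long a classifier survives when a model instead generates labels for fresh real inputs, and whether degeneration helps or harms it. We answer both questions for well-specified binary logistic regression without intercept. Each generation is fitted to $n$ examples by maximum likelihood, or by maximum margin when they are separable. The dimension is fixed and $n\to\infty$. The input density is any $C^1$ density that is positive at the origin and, together with its gradient, decays exponentially.

Generative and discriminative collapse occur on different time scales. The generator becomes exactly deterministic after order $n$ generations. For $n\ll T\ll n^2$, the limiting expected risk of generation $T$ is at most $\mathcal R_\star\big(1+\frac12\log\frac{1-\mathcal R_\star}{\mathcal R_\star}\big)<\frac12$, where $\mathcal R_\star$ is the Bayes risk. For $T\gg n^2$ it is $\frac12$, and we identify the diffusion that governs the transition. If generative collapse is prevented by giving the learner the true temperature, the expected risk already tends to $\frac12$ for $T\gg n$. For standard Gaussian inputs and prescribed temperatures, we also prove a non-asymptotic trade-off between diversity and memory that binds every orthogonally equivariant learner.

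## 1 Introduction

Models trained repeatedly on their own outputs tend to lose diversity (Shumailov et al., 2024; Alemohammad et al., 2024). Anonymous (2027) separated this *generative collapse* from *discriminative collapse*, the loss of downstream accuracy. In a symmetric Gaussian mixture, they showed that the fitted covariance vanishes, the fitted mean freezes, and the limiting classifier beats random guessing. They also showed that a learner who knows the covariance ends at chance.

That analysis rests on an explicit Gaussian–Wishart recursion, in which a collapsed model injects no further noise. Many synthetic-data pipelines work differently. They keep drawing real inputs and synthesize only the responses. A collapsed model then gives one answer per input, but each successor must relearn the decision boundary from new inputs, so the noise never stops. Does collapse still protect the classifier, and for how long?

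We settle this for logistic regression. Our contributions are as follows. The first four concern fixed $d$, $n\to\infty$, and any input law satisfying Assumption 2.1.

- **The generator collapses on the scale $n$.** It becomes deterministic after an expected $(2H_\star/d+o(1))n$ generations, where $H_\star$ is the conditional entropy of the real labels (Theorem 3.1).
- **The classifier survives the collapse.** For $n\ll T\ll n^2$, the limiting expected risk obeys a bound that depends only on the Bayes risk. In the Gaussian mixture it is at most twice the Bayes risk (Theorem 4.1, Corollary 4.1).
- **The classifier collapses on the scale $n^2$.** On this scale the decision boundary follows an explicit non-degenerate diffusion. Beyond it the expected risk tends to $1/2$ (Theorems 4.2 and 5.1).
- **Preventing generative collapse accelerates forgetting.** A learner given the true temperature reaches chance as soon as $T\gg n$ (Theorem 4.3).
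- **The trade-off is not specific to maximum likelihood.** With standard Gaussian inputs and prescribed inverse temperature $r\ge1$, every equivariant learner loses alignment with the truth at rate at least $c\min\{1,d/(nr)+d^2/n^2\}$ per generation. Maximum likelihood attains this rate up to a factor depending on $d$ (Theorem 6.1).

### 1.1 Related work

**Generative model collapse.** Suresh et al. (2025) and Borkar (2025) study the collapse of unconditional distributions. For exponential families, Jangjoo et al. (2025) show that the sufficient statistics form a martingale. They also derive a diffusion approximation in which entropy decreases linearly. The link between entropy and absorption time is classical for the Wright–Fisher model (Watterson, 1962). Section 3 builds on these ideas. With fresh inputs, however, the martingale property is only approximate, and we must control its error up to parameters of size $n$.

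**Discriminative effects of synthetic data.** The closest work is Anonymous (2027), from which we take the question and the comparison with an oracle. Dohmatob et al. (2024) analyze recursive linear regression. Dey & Donoho (2024) treat our workflow for generalized linear models, and Wu et al. (2026) treat networks of M-estimators. Both let $n\to\infty$ with the number of generations fixed first. In that regime logistic regression behaves like linear regression, and neither of our time scales is visible. Mobahi et al. (2020), Das et al. (2024) and Dang et al. (2026) study regularization and denoising by self-distillation. We know of no earlier result that follows a recursively trained logistic model through its collapse.

**Techniques.** Our expansion of the estimator is a uniform version of the classical bias formula (Cordeiro & McCullagh, 1991). Poisson limits of linear programs are familiar from non-regular regression (Smith, 1994). The one-step rates behind Theorem 6.1 are essentially those of Long (1995) and Hsu & Mazumdar (2024).

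## 2 Problem formulation

Fix $d\ge2$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\sigma(f)=(1+e^{-f})^{-1}$. A model with parameter $\theta$ labels an input $X$ according to
$$\mathbb P_\theta(Y=y\mid X)=\sigma(y\,\theta^\top X),\qquad y\in\{\pm1\}.$$
We write $\theta=ru$ with inverse temperature $r\ge0$ and direction $u\in\mathbb S$. We also allow $r=\infty$: the model $\infty u$ outputs $Y=\operatorname{sign}(u^\top X)$. Real data follow a parameter $\theta_\star=r_\star u_\star$ with $0<r_\star<\infty$.

**Assumption 2.1.** The input $X$ has a $C^1$ density $p$ with $p(0)>0$ and $p(x)+|\nabla p(x)|\le C_0e^{-c_0|x|}$ for some $c_0,C_0>0$.

Every finite mixture of non-degenerate Gaussians qualifies. The assumption is in force throughout, except in Proposition 4.1. Unless called absolute, constants $c,C$ depend only on $p$ and $d$.

### 2.1 The discard workflow with fresh inputs

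Put $\ell(f)=\log(1+e^{-f})$.

> **Algorithm 1.** Set $\theta_0=\theta_\star$. For $t=0,1,\dots$:
>
> 1. Draw fresh inputs $x_1,\dots,x_n$ from $p$, label them with the model $\theta_t$, and put $z_i=y_ix_i$.
> 2. If some $w$ has $w^\top z_i>0$ for all $i$, set $\theta_{t+1}=\infty\hat u$, where $\hat u$ maximizes $\min_iw^\top z_i$ over $w\in\mathbb S$.
> 3. Otherwise let $\theta_{t+1}$ minimize $L(\theta)=\sum_i\ell(\theta^\top z_i)$.

The inputs are almost surely in general position, so the minimizer in step 3 exists and is unique. Step 2 is the limit of gradient descent on separable data (Soudry et al., 2018). We write $\theta_t=r_tu_t$, and we denote by $\hat\theta=\hat r\hat u$ the result of one generation started at $\theta$.

### 2.2 Diversity and classification risk

Let $h(f)$ be the entropy, in nats, of a coin with bias $\sigma(f)$. The diversity of a model is $H(\theta)=\mathbb E\,h(\theta^\top X)$, and $H_\star=H(\theta_\star)$. The time of generative collapse is
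$$\tau=\inf\{t:r_t=\infty\}.$$
A deterministic model produces separable data, so $H(\theta_t)=0$ for all $t\ge\tau$.

The classification risk is $\mathcal R(u)=\mathbb P_{\theta_\star}\{Y\ne\operatorname{sign}(u^\top X)\}$. It is continuous and satisfies $\mathcal R(-u)=1-\mathcal R(u)$. With $f_\star=\theta_\star^\top X$, the Bayes risk is $\mathcal R_\star=\mathbb E\,\sigma(-|f_\star|)$. By discriminative collapse we mean $\mathbb E\mathcal R(u_T)\to1/2$.

## 3 Generative collapse takes order $n$ generations

We track the entropy and the vector
$$m(\theta)=\mathbb E_\theta[YX]=\mathbb E[X\tanh(\theta^\top X/2)].$$
Put $\bar r=\max(1,r)$ and $N=n/\bar r$. The quantity $N$ measures how many inputs have uncertain labels.

**Proposition 3.1 (One generation).** *For all $n$ and all finite $\theta$,*
$$\Big|\mathbb EH(\hat\theta)-H(\theta)+\frac d{2n}\Big|+\big|\mathbb Em(\hat\theta)-m(\theta)\big|\le\frac{C}{n\sqrt{\max(1,N)}},\qquad \mathbb E|m(\hat\theta)-m(\theta)|^2\le\frac Cn .$$

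Thus entropy is lost at a constant rate, and $m$ is nearly conserved, until only a bounded number of labels are uncertain.

**Theorem 3.1 (Collapse).** *As $n\to\infty$, we have $\mathbb E\tau/n\to2H_\star/d$. Moreover, $u_\tau$ converges weakly to a law $\nu_\star$ on $\mathbb S$ satisfying*
$$\int m(\infty u)\,\nu_\star(du)=m(\theta_\star).\tag{3.1}$$

See Appendix B for both proofs.

## 4 How long does the classifier outlive the generator?

In this section $T=T_n$ is deterministic, and limits are taken as $n\to\infty$ unless stated otherwise. Proofs are in Appendix C.

### 4.1 Accuracy persists after collapse

Define
$$B_\star=\mathcal R_\star+\tfrac12\mathbb E\big[|f_\star|\,\sigma(-|f_\star|)\big],\qquad \psi(\eta)=\eta\Big(1+\frac12\log\frac{1-\eta}\eta\Big).$$

**Theorem 4.1 (Plateau).** *If $T/n\to\infty$ and $T/n^2\to0$, then $\mathbb P\{H(\theta_T)=0\}\to1$ and*
$$\lim\mathbb E\mathcal R(u_T)=\int\mathcal R\,d\nu_\star\le B_\star\le\psi(\mathcal R_\star)<\frac12 .$$
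*Moreover, $B_\star-\mathcal R_\star\le H_\star/2$.*

So the accuracy lost is at most half of the entropy lost. Like the nearest-neighbor bound of Cover & Hart (1967), the bound $\psi(\mathcal R_\star)$ involves neither the dimension nor the input law.

**Corollary 4.1.** *Suppose that $Y$ is uniform and $X\mid Y\sim\mathcal N(Y\mu_\star,\Sigma_\star)$, with $\mu_\star\neq0$ and $\Sigma_\star\succ0$. Put $\Delta_\star^2=\mu_\star^\top\Sigma_\star^{-1}\mu_\star$. Then $B_\star\le2\Phi(-\Delta_\star)=2\mathcal R_\star$.*

For the same data, Anonymous (2027) bound the excess risk by $O(d\,\kappa(\Sigma_\star)^2/\Delta_\star^2)$, where $\kappa$ is the condition number. Their workflow also synthesizes the inputs, so the two bounds concern different algorithms.

### 4.2 The classifier is eventually forgotten

**Theorem 4.2 (Discriminative collapse).** *If $T/n^2\to\infty$, then $\mathbb E\mathcal R(u_T)\to1/2$.*

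Theorems 4.1 and 4.2 together place the threshold at $n^2$.

### 4.3 Is knowing the temperature helpful?

Give the learner the true value $r_\star$. It computes $\hat u$ as in Algorithm 1 and outputs $r_\star\hat u$. Its entropy stays above a positive constant, so it never becomes deterministic. Let $u_T^\circ$ be its direction at generation $T$.

**Theorem 4.3 (Oracle).** *If $T/n\to\infty$, then $\mathbb E\mathcal R(u^\circ_T)\to1/2$.*

Throughout the window $n\ll T\ll n^2$, the collapsed model is therefore useful and the diverse model is not. Random labels move the boundary by order $n^{-1/2}$ per generation, while deterministic labels move it by only order $n^{-1}$.

### 4.4 Are fresh inputs helpful?

The erosion in Theorem 4.2 comes from resampling the inputs. If they are reused, the bound of Theorem 4.1 holds in the limit of infinitely many generations, up to a generalization error.

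**Proposition 4.1.** *Let $p$ be any density, and let $n$ and $d$ be arbitrary. Draw the $n$ inputs once and reuse them in every generation of Algorithm 1. Then $\theta_t$ is almost surely eventually constant, with $r_t=\infty$, and*
$$\lim_{T\to\infty}\mathbb E\mathcal R(u_T)\le B_\star+C\sqrt{d/n}$$
*for an absolute constant $C$.*

## 5 Large-sample law of the boundary after collapse

Steps of size $1/n$ could erase the classifier in order $n$ generations if they had a drift of the same order. We show that the drift is only of order $1/n^2$, even when $p$ has no symmetry.

Put $q(x)=p(x)+p(-x)$. For $u\in\mathbb S$, let $\Pi_u$ be the Poisson process on $(0,\infty)\times u^\perp$ with intensity $q(v)\,ds\,dv$. It describes the inputs at distance of order $1/n$ from the boundary. Define
$$\zeta(\Pi)=\arg\max_{\zeta\in u^\perp}\ \min_{(s,v)\in\Pi}(s+\zeta^\top v),\qquad V(u)=\mathbb E\big[\zeta(\Pi_u)\zeta(\Pi_u)^\top\big],$$
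$$b(u)=\int_0^\infty\!\!\int_{u^\perp}s\;u^\top\nabla q(v)\;\mathbb E\big[\zeta(\Pi_u\cup\{(s,v)\})-\zeta(\Pi_u)\big]\,dv\,ds .$$
Let $\mathcal L=b^\top\nabla+\frac12\operatorname{tr}(V\nabla^2)$, with the Riemannian gradient and Hessian of $\mathbb S$.

**Theorem 5.1 (Diffusion limit).** *The functions $b$ and $V$ are continuous, and $V(u)$ is positive definite on $u^\perp$. The transition kernel $P_n$ of $(u_t)_{t\ge\tau}$ satisfies $n^2(P_n\varphi-\varphi)\to\mathcal L\varphi$ uniformly, for every smooth $\varphi$. If $T/n\to\infty$ and $T/n^2\to\mathfrak t\in[0,\infty)$, then*
$$u_T\Rightarrow U_{\mathfrak t},$$
*where $U$ is the diffusion with generator $\mathcal L$ and initial law $\nu_\star$.*

The proof, in Appendix D, compares the sample with its reflection along the boundary. The two densities differ by $O(s)$ at distance $s$ from the boundary, and only points with $s$ of order $1/n$ influence the maximum-margin rule.

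## 6 Can another learner keep both diversity and memory?

Let $X\sim\mathcal N(0,I_d)$, and prescribe inverse temperatures $r_0,r_1,\ldots\in[1,\infty]$. Generation $t$ labels $n$ fresh inputs with the model $r_tu_t$. A learner computes $u_{t+1}\in\mathbb S$ from this sample alone. It may be randomized and may depend on $t$. We call it *equivariant* if applying an orthogonal map to all inputs applies the same map to the law of its output.

**Theorem 6.1 (Diversity–memory trade-off).** *There is an absolute constant $c>0$ such that, for all $n$, $d\geq 2$ and $T$, equivariant learners satisfy*
$$|\mathbb E\,u_T^\top u_0|\le\exp\Big(-c\sum_{t<T}\min\Big\{1,\frac d{nr_t}+\frac{d^2}{n^2}\Big\}\Big).$$
*If $r_t\equiv r$ and the learner is the direction $\hat u$ of Algorithm 1, then $\mathbb E\,u_T^\top u_0=(1-\lambda)^T$ with $\lambda\le C_d\big(\frac1{nr}+\frac1{n^2}\big)$.*

Here the entropy satisfies $H\asymp1/r$. For fixed $d$, the best achievable lifetime of the alignment is therefore of order $\min\{n/H,\,n^2\}$. See Appendix E for the proof.

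## 7 Discussion

In recursive logistic regression with fresh inputs, generative collapse lengthens the life of the classifier from order $n$ to order $n^2$ generations. It does not make the classifier permanent. A loss of diversity is thus a poor proxy for a loss of accuracy in this model, and holding diversity fixed speeds up the loss of accuracy.

Our results concern binary labels and linear logits. Apart from Proposition 4.1 and Theorem 6.1, they are limits in fixed dimension, and we do not quantify how large $n$ must be relative to $d$. Multiclass models and learned features remain open.

## A Preliminaries

Given $u\in\mathbb S$, write vectors as $z=su+v$ with $v\perp u$. Under the model $\theta=ru$, the vector $Z=YX$ has density $q(z)\sigma(rs)$. The tail bound on $p$ gives
$$H(ru)+|m(ru)-m(\infty u)|\le C/\bar r,\qquad |m(\infty u)-m(\infty w)|\le C|u-w|.\tag{A.1}$$
For the second bound, note that the signs of $u^\top x$ and $w^\top x$ differ only if $|u^\top x|\le|u-w||x|$, and integrate in polar coordinates.

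### A.1 A bound on one step at every temperature

Choose $\rho\in(0,1]$ such that $q\ge c$ on the ball of radius $3\rho$, and put $\kappa=\rho/(4\sqrt d)$. Let $e$ range over the $2(d-1)$ signed vectors of an orthonormal basis of $u^\perp$. For $a\in(0,3]$, define the *$a$-boxes*
$$B_e(a)=\{su+v:\ 0<s<\kappa a,\ |v-\rho e|<2\kappa\}.$$
Each has probability at least $ca$ under the law of $Z$, for every $r\in[0,\infty]$.

**Lemma A.1.** *If $w\in\mathbb S$, $\gamma\ge0$ and $|w-u|+\gamma\ge a$, then some $a$-box lies in $\{z:w^\top z<\gamma\}$.*

*Proof.* Write $w=\alpha u+\delta$ with $\delta\perp u$, and choose $e$ with $e^\top\delta\le-|\delta|/\sqrt d$. On $B_e(a)$ we have $w^\top z\le\alpha s-2\kappa|\delta|$. If $\alpha\le0$, this is negative. If $\alpha>0$, then $|w-u|\le\sqrt2|\delta|$, so $w^\top z<\kappa(a-|w-u|)\le\gamma$. ∎

**Lemma A.2.** *Let $D=|\hat u-u|+\min(1,1/\hat r)$. For $r\in[1,\infty]$ and $k\ge1$, we have $\|D\|_{L^k}\le C_k(1/r+1/n)$.*

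*Proof.* Note that $D\le3$. If $D\ge a$, then by Lemma A.1 some $a$-box lies in $\{\hat u^\top z<\min(1,1/\hat r)\}$. If $\hat r=\infty$, this box contains no $z_i$. Otherwise each $z_i$ in it contributes at least $\ell(1)$ to $L(\hat\theta)$, and $L(\hat\theta)\le L(\theta)$. In both cases the box contains at most $L(\theta)/\ell(1)$ points, where $L(\theta)=0$ if $r=\infty$.

By Chernoff's bound, every $a$-box contains more than $cna$ points, except with probability $2de^{-cna}$. Also $\mathbb E\,\ell(\theta^\top Z)^j\le C\int\sigma(rs)\ell(rs)^j\,ds\le C_j/r$ for $j\ge1$. Rosenthal's inequality therefore gives $\|L(\theta)\|_{L^{k+1}}\le C_k(n/r+1)$. Hence
$$\mathbb P\{D\ge a\}\le2de^{-cna}+C_k\Big(\frac{1/r+1/n}a\Big)^{k+1},$$
and integrating over $a$ proves the claim. ∎

Combining this with (A.1), and using the boundedness of $H$ and $m$ when $r<1$, we obtain for every $\theta$
$$\|H(\hat\theta)-H(\theta)\|_{L^k}+\|m(\hat\theta)-m(\theta)\|_{L^k}\le C_k(1/\bar r+1/n).\tag{A.2}$$

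### A.2 Diffusion approximation

We use the following standard facts (Stroock & Varadhan, 1979, Chapters 6, 7 and 11, applied in local charts). Let $\mathcal L=b^\top\nabla+\frac12\operatorname{tr}(V\nabla^2)$ on $\mathbb S$, with $b,V$ continuous and $V$ positive definite.

- **(F1)** The martingale problem for $\mathcal L$ is well posed. Its semigroup $Q_{\mathfrak t}$ is strong Feller, and its transition laws have full support for $\mathfrak t>0$.
- **(F2)** Suppose that $k_n\to\infty$ and that Markov kernels $P_n$ satisfy $k_n(P_n\varphi-\varphi)\to\mathcal L\varphi$ uniformly for all smooth $\varphi$. If the initial laws converge, then the chains, sped up by $k_n$, converge weakly as processes to the diffusion.

Fact (F2) also holds in $\mathbb R^d$ up to the exit from a ball, when the generators converge locally uniformly. In that case the exit positions converge in law.

**Lemma A.3.** *In the setting of (F2), suppose that each $P_n$ commutes with $u\mapsto-u$. If $T/k_n\to\infty$, then $\sup_u|P_n^T\mathcal R(u)-1/2|\to0$.*

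*Proof.* The square of a strong Feller kernel is continuous in total variation. So there is a non-empty open set $O$ on which the laws $Q_2(u,\cdot)$ are pairwise within distance $1/2$. By (F1) and compactness, $\inf_uQ_1(u,O)>0$. Thus the total variation distance between $Q_3(u,\cdot)$ and $Q_3(u',\cdot)$ is bounded away from $1$, uniformly in $u,u'$. The oscillation of $Q_{\mathfrak t}\mathcal R$ therefore tends to zero. By symmetry, $Q_{\mathfrak t}\mathcal R(-u)=1-Q_{\mathfrak t}\mathcal R(u)$, so $Q_{\mathfrak t}\mathcal R\to1/2$ uniformly.

Applying (F2) along convergent sequences of starting points shows that $P_n^{\lfloor k_n\mathfrak t\rfloor}\mathcal R\to Q_{\mathfrak t}\mathcal R$ uniformly. Use this for the last $\lfloor k_n\mathfrak t\rfloor$ steps, and let $\mathfrak t\to\infty$. ∎

## B Proofs for Section 3

### B.1 An expansion that is uniform in the temperature

Let $\theta$ be finite, with $N\ge1$. Put $A=I+(\bar r-1)uu^\top$, $\tilde x=Ax$ and $f=\theta^\top x$. Then
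$$(\theta+A\beta)^\top x=f+\beta^\top\tilde x,\qquad f=\beta_0^\top\tilde x,\quad\text{where }\beta_0=\theta/\bar r\text{ and }|\beta_0|\le1 .$$
Define $J=\bar r\,\mathbb E[\sigma'(f)\tilde X\tilde X^\top]$ and $K=\bar r\,\mathbb E[\sigma''(f)\tilde X^{\otimes3}]$. Let $K[J^{-1}]$ denote the contraction of $K$ with $J^{-1}$ in two indices. Put $\eta=\min(1,c_0)/16$ and
$$W(x)=(1+|\tilde x|)^4e^{-|f|+\eta|\tilde x|}.$$
When $r\ge1$, the substitution $f=rs$ gives $\tilde x=fu+v$ and $dx=r^{-1}df\,dv$. Using this, and the bounds on $p$ directly when $r<1$, we find that uniformly in $\theta$
$$\mathbb EW^j\le C/\bar r,\quad \mathbb E[|\tilde X|^je^{-|f|}]\le C/\bar r\quad(1\le j\le8),\qquad cI\preceq J\preceq CI,\qquad|K|\le C.\tag{B.1}$$
The lower bound on $J$ uses $p(0)>0$.

**Lemma B.1.** *There is an event $G$, with $\mathbb P(G^c)\le CN^{-4}$, on which $\hat\theta=\theta+A\hat\beta$ and $|\hat\beta|\le\eta$. Uniformly in $\theta$,*
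$$\mathbb E[\hat\beta;G]=-\frac{J^{-1}K[J^{-1}]}{2N}+O(N^{-3/2}),\qquad\mathbb E[\hat\beta\hat\beta^\top;G]=\frac{J^{-1}}N+O(N^{-3/2}),$$
*and $\mathbb E[|\hat\beta|^3;G]=O(N^{-3/2})$.*

*Proof.* Let $\Lambda(\beta)=L(\theta+A\beta)/N$. Its first three derivatives at $0$ are $-S$, $J_n$ and $K_n$, where
$$S=\frac1N\sum_iy_i\sigma(-y_if_i)\tilde x_i,\qquad J_n=\frac1N\sum_i\sigma'(f_i)\tilde x_i\tilde x_i^\top,\qquad K_n=\frac1N\sum_i\sigma''(f_i)\tilde x_i^{\otimes3}.$$
On $|\beta|\le\eta$, its fourth derivative is bounded by $CW_n$, where $W_n=N^{-1}\sum_iW(x_i)$ and $\mathbb EW_n\le C$.

Given the inputs, $y_i\sigma(-y_if_i)$ is centered, bounded by $1$, and has variance $\sigma'(f_i)\le e^{-|f_i|}$. In particular $\operatorname{Cov}S=J/N$. Put
$$\xi=|S|+|J_n-J|+|K_n-K|+|W_n-\mathbb EW_n| .$$
Rosenthal's inequality and (B.1) give $\mathbb E\xi^8\le CN^{-4}$. Let $G=\{\xi\le\eta_1\}$ for a small constant $\eta_1$.

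On $G$, the Hessian of $\Lambda$ is at least $cI$ on a ball of constant radius. If $\eta_1$ is small enough, $\Lambda$ has a critical point $\hat\beta$ in that ball with $|\hat\beta|\le C|S|\le\eta$. By convexity it is the global minimizer. Taylor's formula gives
$$S=J_n\hat\beta+\tfrac12K_n[\hat\beta,\hat\beta]+O(|\hat\beta|^3).$$
With $\beta_1=J^{-1}S$, it follows that $\hat\beta=\beta_1+O(\xi^2)$, and then that
$$\hat\beta=\beta_1-J^{-1}(J_n-J)\beta_1-\tfrac12J^{-1}K[\beta_1,\beta_1]+O(\xi^3).$$
The first two terms have mean zero, because $J_n$ depends only on the inputs. Also $\mathbb E\beta_1\beta_1^\top=J^{-1}/N$. Restricting these expectations to $G$ changes them by at most $C\,\mathbb E[\xi+\xi^2;G^c]\le C\,\mathbb E\xi^3=O(N^{-3/2})$. ∎

### B.2 Proof of Proposition 3.1

If $N<1$, the claims follow from (A.2). Suppose $N\ge1$. By (A.2) and the Cauchy–Schwarz inequality, $G^c$ contributes at most $C\bar r^{-1}N^{-2}=C/(nN)$ to the mean increments. It contributes at most $C\bar r^{-2}N^{-2}\le C/n$ to the second moment.

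On $G$ we expand in $\beta$. Since $h'(f)=-f\sigma'(f)$, the function $\beta\mapsto\bar rH(\theta+A\beta)$ has gradient $-J\beta_0$ and Hessian $-J-K[\beta_0,\cdot,\cdot]$ at zero. On $|\beta|\le\eta$, its third derivative is at most $C\bar r\,\mathbb EW\le C$. Lemma B.1 gives
$$\bar r\,\mathbb E[H(\hat\theta)-H(\theta);G]=\frac{\beta_0^\top K[J^{-1}]}{2N}-\frac{d+\beta_0^\top K[J^{-1}]}{2N}+O(N^{-3/2})=-\frac d{2N}+O(N^{-3/2}).$$

Likewise, the map $\beta\mapsto\bar rAm(\theta+A\beta)=\bar r\,\mathbb E[\tilde X(2\sigma(f+\beta^\top\tilde X)-1)]$ has derivatives $2J$ and $2K$ at zero, and a bounded third derivative. So
$$\bar rA\,\mathbb E[m(\hat\theta)-m(\theta);G]=-\frac{K[J^{-1}]}N+\frac{K[J^{-1}]}N+O(N^{-3/2}).$$
Divide by $\bar r$, and use $\bar rN=n$ and $\|A^{-1}\|\le1$. Finally, $|m(\hat\theta)-m(\theta)|\le C|\hat\beta|/\bar r$ on $G$, which gives the second-moment bound. ∎

### B.3 Proof of Theorem 3.1

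**Step 1: few generations have small $N$.** Fix $M\ge1$ and let $n$ be large. Call a finite state *critical* if $N<M$, that is, if $r>n/M$. At such a state each label differs from $\operatorname{sign}(u^\top x)$ with probability at most $C/r\le CM/n$. The sample is therefore separable with probability at least $(1-CM/n)^n\ge e^{-2CM}$. Hence the expected number of critical generations before $\tau$ is at most $e^{2CM}$.

**Step 2: the collapse time.** Let $\epsilon_t$ be the left side of the first inequality of Proposition 3.1, evaluated at $\theta_t$. By Step 1,
$$\mathbb E\sum_{t<T\wedge\tau}\epsilon_t\le\frac{C\,\mathbb E(T\wedge\tau)}{n\sqrt M}+\frac{Ce^{2CM}}n .\tag{B.2}$$
This bounds $\big|\mathbb EH(\theta_{T\wedge\tau})-H(\theta_0)+\frac d{2n}\mathbb E(T\wedge\tau)\big|$. Since $0\le H\le\log2$, a large fixed $M$ gives $\mathbb E(T\wedge\tau)\le Cn$ for all $T$. Now let $T\to\infty$, then $n\to\infty$, and then $M\to\infty$. Uniformly in the starting point $\theta_0$,
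$$\mathbb E\tau=\frac{2n}dH(\theta_0)+o(n),\qquad\mathbb E\sum_{t<\tau}\epsilon_t=o(1),\qquad\mathbb Em(\theta_\tau)=m(\theta_0)+o(1).\tag{B.3}$$

**Step 3: the terminal law.** For $k>r_\star$, let $\tau_k=\inf\{t:r_t\ge k\}$. On compact sets, Lemma B.1 shows that the generator of $(\theta_t)$, multiplied by $n$, converges uniformly to an operator with continuous coefficients. Its covariance is the inverse Fisher information, which is positive definite. By the Euclidean form of (F2), $m(\theta_{\tau_k})$ converges in law for each $k$.

The strong Markov property, (B.3) and (A.1) give $\mathbb E(\tau-\tau_k)\le Cn/k+o(n)$. Split $m(\theta_\tau)-m(\theta_{\tau_k})$ into its drift and martingale parts. The drift is $o(1)$ in $L^1$ by (B.3). By Proposition 3.1, the martingale has second moment at most $C/k+o(1)$. Thus
$$\limsup_n\mathbb E|m(\theta_\tau)-m(\theta_{\tau_k})|\le C/\sqrt k .$$
The laws of $m(\theta_\tau)$ are therefore Cauchy in the bounded Lipschitz metric, and they converge.

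The map $u\mapsto m(\infty u)$ is continuous. It is injective because, for $w\ne u$,
$$u^\top\big(m(\infty u)-m(\infty w)\big)=2\,\mathbb E\big[|u^\top X|;\ \operatorname{sign}u^\top X\ne\operatorname{sign}w^\top X\big]>0 .$$
It is thus a homeomorphism onto its compact image, so $u_\tau$ converges in law. Equation (3.1) follows from (B.3). ∎

## C Proofs for Section 4

We use Theorem 5.1, whose proof in Appendix D is independent of this appendix.

### C.1 Proof of Theorem 4.1 and Corollary 4.1

We have $\mathbb P\{\tau>T\}\le\mathbb E\tau/T\to0$. Theorem 5.1 with $\mathfrak t=0$ gives $u_T\Rightarrow\nu_\star$, which identifies the limiting risk.

Let $U\sim\nu_\star$ be independent of $X$, and let $E$ be the event $\operatorname{sign}(U^\top X)\ne\operatorname{sign}f_\star$. The inner product of (3.1) with $\theta_\star$ reads
$$\mathbb E\big[|f_\star|(1-2\cdot\mathbf 1_E)\big]=\mathbb E\big[|f_\star|(1-2\sigma(-|f_\star|))\big].$$
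Since $\tanh y\le y$ for $y\ge0$, we conclude that
$$\mathbb E\mathcal R(U)-\mathcal R_\star=\mathbb E\big[\tanh(|f_\star|/2)\mathbf 1_E\big]\le\tfrac12\mathbb E\big[|f_\star|\mathbf 1_E\big]=\tfrac12\mathbb E\big[|f_\star|\sigma(-|f_\star|)\big].\tag{C.1}$$

For $f\ge0$ we have $h(f)=\ell(f)+f\sigma(-f)$, so the right side is at most $H_\star/2$. Next, $B_\star=\mathbb E\,\psi(\sigma(-|f_\star|))$, and
$$2\psi''(\eta)=-\frac1\eta-\frac1{1-\eta}-\frac1{(1-\eta)^2}<0.$$
Jensen's inequality gives $B_\star\le\psi(\mathcal R_\star)$. Finally, $\mathcal R_\star<1/2$, and $\psi(\sigma(-f))=\frac{2+f}{2(1+e^f)}<\frac12$ for $f>0$.

In the Gaussian mixture, $\theta_\star=2\Sigma_\star^{-1}\mu_\star$ and $Yf_\star\sim\mathcal N(2\Delta_\star^2,4\Delta_\star^2)$. Therefore
$$\tfrac12\mathbb E\big[|f_\star|\sigma(-|f_\star|)\big]=\tfrac12\mathbb E(-Yf_\star)_+=\Delta_\star\phi(\Delta_\star)-\Delta_\star^2\Phi(-\Delta_\star)\le\Phi(-\Delta_\star).$$
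The last step is the Mills ratio bound $y\phi(y)\le(1+y^2)\Phi(-y)$. ∎

### C.2 Proofs of Theorems 4.2 and 4.3

Replacing $\theta$ by $-\theta$ negates the $z_i$ in law, and hence negates $\hat u$. Both kernels below therefore commute with $u\mapsto-u$.

For Theorem 4.2, we have $\tau\le T/2$ with probability tending to one. Apply the strong Markov property at $\tau$, followed by Theorem 5.1 and Lemma A.3 with $k_n=n^2$.

For Theorem 4.3, apply Lemma B.1 at $\theta=r_\star u$. On $G$, the direction $\hat u$ is a smooth function of $\hat\beta$ near $0$, and $\mathbb P(G^c)=O(n^{-4})$. Taylor expansion shows that the oracle kernel satisfies (F2) with $k_n=n$ and continuous coefficients. The limiting covariance is the compression to $u^\perp$ of $r_\star^{-2}\,\mathbb E[\sigma'(r_\star u^\top X)XX^\top]^{-1}$, which is positive definite. Lemma A.3 applies. ∎

### C.3 Proof of Proposition 4.1

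Condition on the inputs, and let $y^{(t)}$ be the labels drawn from $\theta_t$. If $y^{(t)}$ is separable, then $y^{(t+1)}=y^{(t)}$. Otherwise $\theta_{t+1}$ is finite, so every labeling has positive probability at the next step. This finite chain is therefore absorbed at a separable labeling $y_i^{(\infty)}=\operatorname{sign}(u_\infty^\top x_i)$.

In the non-separable case, the likelihood equation is
$$\sum_ix_i\tanh(\theta_{t+1}^\top x_i/2)=\sum_iy_i^{(t)}x_i .$$
So $\sum_iy_i^{(t)}x_i$ is a bounded martingale, and $\mathbb E\sum_iy^{(\infty)}_ix_i=\sum_ix_i\tanh(\theta_\star^\top x_i/2)$. This is (3.1) for the empirical input law.

Let $\widehat{\mathcal R}$ be the risk under that law. The calculation (C.1), averaged over the inputs, gives $\mathbb E\widehat{\mathcal R}(u_\infty)\le B_\star$. The function $\widehat{\mathcal R}(u)$ is the empirical mean of $\frac12-\frac12\operatorname{sign}(u^\top x)\tanh(\theta_\star^\top x/2)$, and homogeneous halfspaces have VC dimension $d$. The entropy bound for VC classes (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives $\mathbb E\sup_u|\widehat{\mathcal R}(u)-\mathcal R(u)|\le C\sqrt{d/n}$. ∎

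## D Proof of Theorem 5.1

Under the model $\infty u$, the $z_i$ are i.i.d. with density $q$ on the half-space $\{s>0\}$. For a finite subset $\mathcal Z$ of this half-space, let $w(\mathcal Z)$ be the maximum-margin direction and $\gamma(\mathcal Z)$ its margin. Let $\delta(\mathcal Z)$ be the projection of $w(\mathcal Z)$ on $u^\perp$.

Since $q$ is even, $q(su-v)=q(v-su)$. On the half-space, define
$$q_\lambda(su+v)=\tfrac{1+\lambda}2q(su+v)+\tfrac{1-\lambda}2q(su-v),\qquad\lambda\in[0,1],$$
$$g(su+v)=\partial_\lambda q_\lambda(su+v)=\tfrac12\big(q(v+su)-q(v-su)\big).$$
Each $q_\lambda$ is a probability density with the same lower bound near $0$ and the same tail bound as $q$. Also $\int g=0$ and $|g(z)|\le Cs\,e^{-c_0|z|}$. For the last bound, use the estimate on $\nabla q$ when $s\le1$ and the estimate on $q$ when $s>1$.

**Step 1: the influence of one point.** Let $a(\mathcal Z)$ be the infimum of those $a\le3$ for which $\mathcal Z$ meets every $a$-box, with $\inf\varnothing=\infty$. By Lemma A.1,
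$$|w(\mathcal Z')-u|+\gamma(\mathcal Z')\le a(\mathcal Z)\qquad\text{for all }\mathcal Z'\supseteq\mathcal Z .$$
For a sample of size $n-1$ or $n$ from $q_\lambda$, we have $\mathbb P\{a(\mathcal Z)\ge a\}\le2de^{-cna}$ for $a\le3$. Hence all moments of $n|w(\mathcal Z')-u|$ are bounded.

Adding a point $z$ changes the solution only if $w(\mathcal Z)^\top z<\gamma(\mathcal Z)$. In that case
$$s<\gamma(\mathcal Z)+|w(\mathcal Z)-u||z|\le a(\mathcal Z)(1+|z|).$$
The Cauchy–Schwarz inequality now gives
$$n\,\mathbb E_\lambda\big|\delta(\mathcal Z\cup\{z\})-\delta(\mathcal Z)\big|\le C\exp\Big(-\frac{cns}{1+|z|}\Big).\tag{D.1}$$

**Step 2: the Poisson limit.** For each $k$, the region $\Gamma_k=\{s\le k(1+|v|)\}$ has finite intensity. So $F(\zeta)=\min_{\Pi_u}(s+\zeta^\top v)$ is concave and is locally a minimum of finitely many affine functions. Since $q>0$ near $0$, it tends to $-\infty$ as $|\zeta|\to\infty$.

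At a maximizer, $0$ lies in the convex hull of the active vectors $v$. Almost surely any $d-1$ of the vectors $v$ are linearly independent, so $0$ lies in the interior of that hull. The maximizer is therefore unique. The same holds after adding a fixed point $(s,v)$ with $v\neq0$.

Rescale the sample by $(s,v)\mapsto(ns,v)$. Its intensity $q_\lambda(su/n+v)$ converges to $q(v)$ in $L^1(\Gamma_k)$, by dominated convergence. Its restriction to $\Gamma_k$ thus converges in total variation to that of $\Pi_u$. We may couple the two to agree on $\Gamma_{k_n}$, for some $k_n\to\infty$, with probability tending to one.

The margin of the direction $\sqrt{1-|\zeta|^2/n^2}\,u+\zeta/n$, multiplied by $n$, equals
$$F_n(\zeta)=\min_i\Big(\sqrt{1-|\zeta|^2/n^2}\;ns_i+\zeta^\top v_i\Big).$$
Under the coupling, $F_n\to F$ locally uniformly in probability. By Step 1, $w(\mathcal Z)^\top u>0$ with probability tending to one, and the maximizer $n\delta(\mathcal Z)$ of $F_n$ is tight. Hence $n\delta(\mathcal Z)\to\zeta(\Pi_u)$ in probability. In the same way,
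$$n\delta(\mathcal Z\cup\{su/n+v\})\to\zeta(\Pi_u\cup\{(s,v)\}).$$
The moment bounds of Step 1 give convergence of moments. In particular, $n^2\,\mathbb E\delta\delta^\top\to V(u)$.

**Step 3: the drift.** The reflection $su+v\mapsto su-v$ preserves $q_0$ and commutes with the maximum-margin rule. Thus $\mathbb E_0\delta=0$. Differentiate $\mathbb E_\lambda\delta$ in $\lambda$ and use $\int g=0$. With $\mathcal Z$ a sample of size $n-1$,
$$\mathbb E_1\delta=n\int_0^1\!\!\int g(z)\,\mathbb E_\lambda\big[\delta(\mathcal Z\cup\{z\})-\delta(\mathcal Z)\big]\,dz\,d\lambda .$$
Substituting $z=su/n+v$ gives
$$n^2\,\mathbb E_1\delta=\int_0^1\!\!\int_0^\infty\!\!\int_{u^\perp}\big[n\,g(z)\big]\;\Big[n\,\mathbb E_\lambda\big(\delta(\mathcal Z\cup\{z\})-\delta(\mathcal Z)\big)\Big]\,dv\,ds\,d\lambda .$$
By (D.1), the integrand is at most
$$Cs\exp\Big(-c_0|z|-\frac{cs}{1+|z|}\Big)\le Cs\exp\big(-c|v|-c\sqrt s\big),$$
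which is integrable. The first bracket converges to $s\,u^\top\nabla q(v)$, and the second converges by Step 2. Dominated convergence gives $n^2\,\mathbb E\delta\to b(u)$.

**Step 4: uniformity and non-degeneracy.** Steps 2 and 3 remain valid when the teacher direction is $u_n\to u$. Indeed, rotate $u_n$ to $u$ by rotations tending to the identity. The rotated densities and their gradients converge pointwise and obey the same bounds. Convergence along every such sequence implies that $b$ and $V$ are continuous, and that both limits are uniform on $\mathbb S$.

Fix a unit vector $e\perp u$. Choose $v_1,\dots,v_d\in u^\perp$ of norm at most $\rho$, with $0$ in the interior of their convex hull, and put $s_i=2-e^\top v_i$. For these $d$ points the unique maximizer is $e$, with value $2$.

With positive probability, $\Pi_u$ has one point very close to each $(s_i,v_i)$ and no other point in $\{s\le3+2|v|\}$. The remaining points then contribute more than $3$ whenever $|\zeta|\le2$. So $\zeta(\Pi_u)$ is close to $e$ on this event, and $e^\top V(u)e>0$.

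**Step 5: conclusion.** For smooth $\varphi$,
$$\varphi(\hat u)-\varphi(u)=\delta^\top\nabla\varphi(u)+\tfrac12\delta^\top\nabla^2\varphi(u)\delta+O(|\hat u-u|^3).$$
The remainder has mean $O(n^{-3})$. Hence $n^2(P_n\varphi-\varphi)\to\mathcal L\varphi$ uniformly.

By Theorem 3.1 and (F2), the process $(u_{\tau+\lfloor n^2\mathfrak t\rfloor})_{\mathfrak t\ge0}$ converges weakly to $U$ started from $\nu_\star$. Moreover, $\mathbb P\{\tau\le T\}\to1$ and $\tau/n^2\to0$ in probability. Since $U$ has continuous paths, $u_T\Rightarrow U_{\mathfrak t}$. ∎

## E Proof of Theorem 6.1

**Step 1: reduction to one generation.** The conditional mean of $u_{t+1}$ given $u_t$ is fixed by every orthogonal map that fixes $u_t$. It therefore equals $\alpha_tu_t$, and equivariance makes $\alpha_t$ a constant. Thus $\mathbb E\,u_T^\top u_0=\prod_{t<T}\alpha_t$. One of the two estimators $\pm u_{t+1}$ has mean squared error $2(1-|\alpha_t|)$ at every value of $u_t$. It suffices to bound this error from below.

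**Step 2: an information bound.** Write $r=r_t$ and $k=d-1$. For $\varepsilon\in(0,1/2]$ and $\omega$ uniform on $\{\pm1\}^k$, put
$$u(\omega)=\big(\sqrt{1-\varepsilon^2},\ \varepsilon\omega/\sqrt k\big).$$
We claim that, with an absolute constant,
$$I(\omega;Y\mid X)\le C\min(r\varepsilon^2,\varepsilon).\tag{E.1}$$

Suppose first that $r\varepsilon\le1$. Gaussian integration by parts gives
$$\mathrm{KL}(\mathbb P_{ru}\,\|\,\mathbb P_{re_1})=r^2\,\mathbb E[\sigma'(rX_1)]\,(1-u^\top e_1).$$
For $u=u(\omega)$ this is at most $r\varepsilon^2$, because $\mathbb E\sigma'(rX_1)\le1/(r\sqrt{2\pi})$. The mutual information is at most the average of this divergence.

Now suppose $r\varepsilon>1$. Write $x=(x_1,x')$, and let $\pi(x)$ be the probability that $Y\ne\operatorname{sign}x_1$ given $X=x$, averaged over $\omega$. Hoeffding's inequality for $\omega^\top x'$ gives
$$\pi(x)\le e^{-r|x_1|/3}+\exp\Big(-\frac{kx_1^2}{8\varepsilon^2|x'|^2}\Big).$$
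A coin of bias $\pi$ has entropy at most $2\sqrt\pi$. Integrating first over $x_1$, we get
$$I(\omega;Y\mid X)\le2\,\mathbb E\sqrt{\pi(X)}\le C\big(1/r+\varepsilon\,\mathbb E|X'|/\sqrt k\big)\le C\varepsilon .$$
This proves (E.1).

**Step 3: the lower bound.** Take $\varepsilon^2=c_1\min\{1,\max(d/(nr),d^2/n^2)\}$ with a small absolute constant $c_1$. By (E.1), the whole sample carries at most $k/8$ nats about $\omega$. The coordinates of $\omega$ are independent, so the informations about the individual $\omega_j$ also sum to at most $k/8$.

By Pinsker's and Jensen's inequalities, any estimator misses the signs $\omega_j$ with average probability at least $1/2-\sqrt{1/16}=1/4$. Each miss costs squared error at least $\varepsilon^2/k$. Hence $1-|\alpha_t|\ge\varepsilon^2/8$, which proves the first claim.

**Step 4: maximum likelihood.** The rule $\hat u$ is equivariant, and $\lambda=\frac12\mathbb E|\hat u-u|^2$. If $r>n$, Lemma A.2 gives $\lambda\le C_d/n^2$.

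If $r\le n$, then $|\hat u-u|\le C|\hat\beta|/r$ on the event $G$ of Lemma B.1. This event contributes at most $C_d/(r^2N)=C_d/(nr)$. By Lemma A.2 and the Cauchy–Schwarz inequality, $G^c$ contributes at most $C_dr^{-2}N^{-2}\le C_d/(nr)$. ∎
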